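# Which Labels Can FSK-Based Majority Vote Learn? A Sharp Power Threshold for Softmax Classifiers with Positive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we determine which labels a classifier can learn under the frequency-shift keying (FSK)-based majority vote (MV) of Şahin, Everette, and Hoque when devices hold different labels. We consider Rayleigh fading, the plain sign update, and a softmax output layer on positive features. The layers below it are arbitrary.

Let $\pi_c$ be the share of the received power that comes from batches containing label $c$. Let $\rho_c$ be the largest share per label that comes from batches confined to a label set excluding $c$. We prove that, after long training, the normalized margin of $c$ is at most $\pi_c-\rho_c+o(1)$ at every input, with high probability. For fixed powers and any given training horizon, we construct separable data that attain this value for all labels at once.

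In a cell with $s$ consecutive labels per ring, uncompensated path loss therefore caps the number of learnable labels independently of the cell size and the signal-to-noise ratio (SNR). We find the order of this cap in $s$. Finally, for a fixed batch size and $K$ devices, we give data with Bayes accuracy $1-O(K^{-1/2})$ on which long training yields accuracy at most $4K^{-1/2}$. This holds for every adaptive power control or device selection that is decided before the batches are drawn and keeps the average SNR from vanishing.

## I. Introduction

FSK-based MV (FSK-MV) [1] implements sign stochastic gradient descent (signSGD) [2] over the air without channel state information. Each edge device (ED) puts energy on one of two subcarriers per parameter, and the edge server (ES) compares the two energies. The convergence theorem in [1] assumes that every local gradient is an unbiased estimate of the global one. In that theorem, path loss only changes a constant, and its effect disappears at high SNR.

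The experiments in [1] behave differently when the labels depend on the location. Digits 0 and 9 are learned poorly under ideal power control, and digits 6 to 9 under imperfect power control. The authors suggest adaptive ED selection or label-aware power control as remedies. We ask how far such remedies, better networks, or longer training can go.

Several earlier results bear on this question. In [3], FSK-MV is extended with absentee EDs, which helps with heterogeneous data in experiments. In [4], signSGD with an exact MV is shown to have an error floor caused by the gap between the median and the mean of the local gradients. Randomized signs are proposed as a cure in [4] and [5]. The sign pattern of a softmax gradient is used to recover labels in [6], and the downward push on locally missing classes motivates [7]. With full batches, sign descent can help rare classes [8].

The closest result is due to Kar [9, Theorem 3]. For a single learner and a model without inputs, it shows that the logit of a token appearing in fewer than half of the batches drifts downward. As noted there, this concerns logits and not probabilities, since part of the drift is common to all tokens. Deciding whether a label is ever predicted requires a bound on how fast its competitors must move.

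In this study, we obtain that bound for arbitrary lower layers and show that it cannot be improved (Theorems 1 and 2). The resulting threshold is a densest-subset quantity. It can be as small as $1/C$ for $C$ labels, far below one half. It shows that the guarantee of [1] fails on the ring layout of [1] with imperfect power control and positive features. It also gives a scaling law for the number of learnable labels in a cell. We then show that adaptive power control cannot always repair the failure (Theorem 3). We know of no earlier threshold of this kind.

*Notation:* $[C]=\{1,\dots,C\}$, and $\mathbb I[\cdot]$ is the indicator function. As in [1], the sign of zero is $\pm1$ with equal probability. We write $a\asymp b$ when $a/b$ lies between two positive constants.

## II. System Model

### A. Scenario

There are $K$ EDs and $C\ge2$ labels. In round $n\in\{0,\dots,N-1\}$, the $k$th ED is received with average power $P_k^{(n)}\ge0$ on the subcarriers that it activates. Zero power means that it is not selected. The powers may depend on the data distributions and on the whole past, but they are chosen before the batches of the round are drawn. Let $\mathcal F_n$ denote the history up to and including this choice.

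The noise variance is $\sigma_{\rm n}^2>0$. We define the *power shares*

$$
\omega_k^{(n)}=\frac{P_k^{(n)}}{\sigma_{\rm n}^2+\sum_{l}P_l^{(n)}},\qquad
\omega_k=\frac1N\sum_{n=0}^{N-1}\omega_k^{(n)},\qquad
\kappa=\sum_k\omega_k<1 .
$$

The power control of [1] is the special case $P_k^{(n)}=(r_k/R_{\rm ref})^{-\alpha_{\rm eff}}$, where $r_k$ is the link distance and $\alpha_{\rm eff}$ is the uncompensated path loss exponent.

### B. Signal Model

For a given parameter, let $b_k\in\{\pm1\}$ be the vote of the $k$th ED. The two subcarriers of this parameter receive

$$
y^\pm=\sum_{k:\,b_k=\pm1}\sqrt{2P_k^{(n)}}\,h_k^\pm+n^\pm ,
$$

and the ES detects $v=\operatorname{sign}(|y^+|^2-|y^-|^2)$.

The coefficients $h_k^\pm\sim\mathcal{CN}(0,1)$ absorb the randomization symbols of [1]. They are independent across EDs and rounds and independent of the data, but they may be correlated across subcarriers. The noise terms are independent $\mathcal{CN}(0,\sigma_{\rm n}^2)$ variables.

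### C. Learning Model

The network maps an input $x$ to nonnegative features $\phi(x)\in\mathbb R_+^J$, logits $z=W\phi(x)$, and probabilities $p(x)=\operatorname{softmax}(z)$. It predicts a label with the largest logit. A bias corresponds to a constant feature. The feature map may change arbitrarily between rounds. It may also depend on the other inputs in the batch, as with batch normalization.

In each round, every ED draws a batch $(x_\ell,y_\ell)_{\ell\le n_{\rm b}}$ by a fixed rule, independently of the past. Its cross-entropy gradient with respect to $W_{c,j}$ is

$$
g_{c,j}=\frac1{n_{\rm b}}\sum_{\ell}\phi_j(x_\ell)\big(p_c(x_\ell)-\mathbb I[y_\ell=c]\big),\tag{1}
$$

and its vote is $\operatorname{sign}(g_{c,j})$. The update is $W^{(n+1)}=W^{(n)}-\eta v^{(n)}$, with $|W^{(0)}_{c,j}|\le w_0$.

For a nonzero $\phi\in\mathbb R_+^J$ and $z=W^{(N)}\phi$, the *normalized margin* of label $c$ is

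$$
M_c(\phi)=\frac{z_c-\max_{c'\ne c}z_{c'}}{2\eta N\|\phi\|_1}.
$$

If $M_c(\phi)<0$, then label $c$ is not predicted at an input with features $\phi$.

**Assumption 1 (Activity).** In every round and at every ED, given $\mathcal F_n$ and the set of labels in the batch, feature $j$ is positive on some sample of the batch with probability at least $\zeta_j$.

This always holds with $\zeta_j=0$. We call the features *active* if it holds with $\zeta_j=1$ for all $j$. Strictly positive features, such as softplus or sigmoid outputs, are active. For rectified units, we use the weighted average $\zeta(\phi)=\sum_j\zeta_j\phi_j/\|\phi\|_1$.

## III. Label Threshold of FSK-Based Majority Vote

### A. Edge Device - Local Votes

For a batch with label set $A$, let $u_{c,j}$ be $1$, $1/2$, or $0$ when $g_{c,j}$ is negative, zero, or positive, respectively. This is the probability that the ED votes to raise $W_{c,j}$.

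**Lemma 1.** If feature $j$ vanishes on the batch, then $u_{c,j}=1/2$ for all $c$. Otherwise, $u_{c,j}=0$ for all $c\notin A$, and if $A\neq[C]$, then $u_{c,j}=1$ for some $c\in A$.

*Proof:* The first claim is immediate from (1). In the second case, $g_{c,j}>0$ for $c\notin A$, because softmax probabilities are positive. Since $\sum_c g_{c,j}=0$, a positive entry forces a negative one, which must lie in $A$. ∎

Hence an ED cannot raise a label that it lacks, and it must raise one that it holds.

### B. Edge Server - Accumulated Votes

Let $u^{(n)}_{k,c,j}$ be the value of $u_{c,j}$ at the $k$th ED in round $n$. For $\delta\in(0,1)$, define

$$
U_{c,j}=\frac1N\sum_{n,k}\omega_k^{(n)}\,\mathbb E\big[u^{(n)}_{k,c,j}\mid\mathcal F_n\big],
\qquad
\Delta_N=\frac{w_0}{\eta N}+\sqrt{\frac{2\ln(2CJ/\delta)}{N}} .
$$

**Lemma 2.** With probability at least $1-\delta$,

$$
\left|\frac{W^{(N)}_{c,j}}{2\eta N}-U_{c,j}+\frac\kappa2\right|\le\frac{\Delta_N}{2}\qquad\text{for all }c,j.\tag{2}
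$$

*Proof:* Given the powers and the votes, $y^+$ and $y^-$ involve disjoint sets of EDs. Their energies are therefore independent exponential variables with means $m^\pm=\sigma_{\rm n}^2+2\sum_{k:b_k=\pm1}P_k^{(n)}$. As in [1], $v=1$ with probability $m^+/(m^++m^-)$. The conditional mean of $v$ is thus $\sum_k\omega_k^{(n)}b_k$. Averaging over the batches and the ties gives

$$
\mathbb E\big[v^{(n)}_{c,j}\mid\mathcal F_n\big]=\sum_k\omega_k^{(n)}\Big(1-2\,\mathbb E\big[u^{(n)}_{k,c,j}\mid\mathcal F_n\big]\Big).\tag{3}
$$

By the Azuma–Hoeffding inequality, $\sum_n v^{(n)}_{c,j}$ differs from the sum of these conditional means by more than $t$ with probability at most $2e^{-t^2/(2N)}$. Take $t=\sqrt{2N\ln(2CJ/\delta)}$ and a union bound over $(c,j)$. ∎

### C. Learnability in Fading Channel

Let $A_k$ be the random label set of a batch at the $k$th ED. Define

$$
\pi_c=\sum_k\omega_k\,\mathbb P[c\in A_k],\qquad
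\mu(S)=\sum_k\omega_k\,\mathbb P[A_k\subseteq S],\qquad
\rho_c=\max_{\emptyset\ne S\subseteq[C]\setminus\{c\}}\frac{\mu(S)}{|S|}.\tag{4}
$$

Under adaptive power control, these quantities are random through the realized shares $\omega_k$.

**Theorem 1 (Converse).** Under Assumption 1, for every network and power policy of Section II, with probability at least $1-\delta$,

$$
M_c(\phi)\le\pi_c-\zeta(\phi)\,\rho_c+\Delta_N
$$

for all labels $c$ and all nonzero $\phi\in\mathbb R_+^J$. For active features, the bound is $\pi_c-\rho_c+\Delta_N$.

Enlarging $A_k$ can only increase $\pi_c$ and decrease $\rho_c$. The theorem therefore remains true when $A_k$ is replaced with the full label set of the $k$th ED. In that form, $\pi_c$ and $\rho_c$ do not depend on the batch size.

**Theorem 2 (Achievability).** Fix time-invariant powers, the laws of the batch labels, $N$, and $\eta$, and let $W^{(0)}=0$. Choose $\tau>0$ and $0<\epsilon<e^{-4\eta N\tau}/(Cn_{\rm b})$. There are linearly separable, strictly positive vectors $\phi^{(1)},\dots,\phi^{(C)}$, of dimension $J\le C(C-1)$ and $\ell_1$ norm in $[\tau,2\tau]$, with the following property. If every sample with label $c$ has features $\phi^{(c)}$ at every ED, then with probability at least $1-\delta$,

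$$
M_c(\phi^{(c)})\ge\pi_c-\rho_c-\Delta_N-2C\epsilon\qquad\text{for all }c .
$$

Both proofs are in the appendix. We call a label *viable* if $\pi_c>\rho_c$ and *lost* if $\pi_c<\rho_c$. The theorems have the following consequences.

1. With active features and fixed powers, a lost label is eventually never predicted. A viable label is learned on favorable data, although a given network may still miss it. We make no claim about prediction when $\pi_c=\rho_c$.
2. For fixed powers, the SNR multiplies $\pi_c$ and $\rho_c$ by the same factor. It cannot rescue a lost label.
3. Under peak limits $P_k^{(n)}\le P_k^{\max}$, the shares range over the polytope $\{\omega\ge0:\sigma_{\rm n}^2\omega_k\le P_k^{\max}(1-\sum_l\omega_l)\ \forall k\}$. By convexity, every time average is attained by fixed powers. Adaptivity thus does not improve the best possible value of $\min_c(\pi_c-\rho_c)$, and finding that value is a linear program.
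4. Some activity is necessary for the converse. With exactly one-hot features, each column of $W$ receives nonzero gradients only from batches that contain its label, and the threshold disappears.

**Corollary 1 (Non-convergence).** Let the powers be fixed and the features active, with one feature equal to $1$. Compute (4) from the full label sets, and let $B$ be the set of lost labels. Let $\nu$ be the label distribution of the global data and $F$ the global loss. Suppose that $N\to\infty$ and $\eta N\to\infty$, with $C,J,w_0$ fixed and $n_{\rm b}$ arbitrary.

Then, with probability tending to one, the final model predicts no label in $B$, and its loss is at least $2\eta N\big(\sum_{c\in B}\nu(c)(\rho_c-\pi_c)-o(1)\big)$. Moreover,

$$
\liminf_{N\to\infty}\ \mathbb E\Big[\frac1N\sum_{n=0}^{N-1}\|\nabla F(\mathbf w^{(n)})\|_1\Big]\ge2\nu(B).
$$

*Proof:* Fix $t\in(0,1)$, and apply Theorem 1 at a round $n\in[tN,N]$ with $\delta=1/N$. Then $\Delta_n\to0$ uniformly over these rounds. Since $\|\phi\|_1\ge1$, for large $N$, every $c\in B$, and every input,

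$$
-\ln p_c\ge\max_{c'}z_{c'}-z_c\ge2\eta n(\rho_c-\pi_c-\Delta_n)>0
$$

with probability at least $1-1/N$. Taking $n=N$ proves the first two claims.

The gradient with respect to the bias of label $c$ is the data average of $p_c$ minus $\nu(c)$. These entries sum to zero, and those in $B$ tend to $-\nu(c)$. Their $\ell_1$ norm is thus at least $2\nu(B)-o(1)$. Average over $n$ and let $t\to0$. ∎

The conditions include the schedule $\eta\asymp N^{-1/2}$, $n_{\rm b}\asymp N$ of [1], for which the same average is $O(N^{-1/2})$ under the assumptions of [1].

### D. Cell Size and Power Control

Generalizing the layout of [1], consider $R\ge s\ge2$ rings. Every batch in ring $i$ has the label set $\{i,\dots,i+s-1\}$, so $C=R+s-1$. Let the total power $a_i$ received from ring $i$ be nonincreasing in $i$, with $a_i/a_1\asymp i^{-\alpha_{\rm eff}/2}$. This is the case for equal-area rings at a fixed ED density and minimum distance.

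**Corollary 2 (Number of learnable labels).** If all $a_i$ are equal, then all $C$ labels are viable. If $\alpha_{\rm eff}>0$, the number of viable labels and the number of labels that are not lost are both $\asymp\min\{C,\Lambda\}$, where

$$
\Lambda=\begin{cases}
s^{1+2/\alpha_{\rm eff}}, & 0<\alpha_{\rm eff}<2,\\
s^2/\ln s, & \alpha_{\rm eff}=2,\\
s^{4/\alpha_{\rm eff}}, & 2<\alpha_{\rm eff}<4,\\
s, & \alpha_{\rm eff}\ge4 .
\end{cases}
$$

The constants depend only on $\alpha_{\rm eff}$ and on the constants in the assumption on $a_i/a_1$.

*Proof:* Rescale the shares so that ring $i$ has share $a_i$ and $a_1=1$. Put $\beta=\alpha_{\rm eff}/2$, and let $\rho$ be the maximum of $\mu(S)/|S|$ over all nonempty $S$.

If $\pi_c>\rho$, then $c$ is viable. If $\pi_c<\rho$, no maximizing set contains $c$, because deleting $c$ reduces $\mu(S)$ by at most $\pi_c$. In that case $\rho_c=\rho$, and $c$ is lost.

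The label sets of any $m$ rings cover at least $m+s-1$ labels, with equality for the first $m$ rings. Hence

$$
\rho=\max_{1\le m\le R}\frac{a_1+\dots+a_m}{m+s-1}<1 .
$$

For equal powers, $\pi_c\ge1>\rho$ for all $c$. For $\beta>0$, the maximum is of order $s^{-\beta}$, $(\ln s)/s$, or $1/s$ when $\beta<1$, $\beta=1$, or $\beta>1$, respectively.

The labels $c\le s$ have $\pi_c\ge1$ and are viable. For $s\le c\le R$, we have $\pi_c\ge sa_c=\Omega(sc^{-\beta})$. For $c\ge2s$, we have $\pi_c\le sa_{c-s+1}=O(sc^{-\beta})$. Both counts are therefore $\asymp\min\{C,\ s+(s/\rho)^{1/\beta}\}$. Substituting the order of $\rho$ completes the proof. ∎

Thus, under any uncompensated path loss, enlarging the cell eventually adds only lost labels.

Better power control removes this particular obstruction. The next theorem gives an obstruction that it cannot remove. It arises when the EDs share labels that the input does not determine.

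**Theorem 3 (Limit of power control).** Let the features be active and the samples within a batch independent. Suppose that there is a set $S$ of at least $2n_{\rm b}$ labels, each of which has conditional probability at least $\theta$ given any input at any ED. Then, for every network and power policy of Section II, with probability at least $1-\delta$,

$$
M_c(\phi)\le\pi_c-\kappa\theta/2+\Delta_N\qquad\text{for all }c\notin S\text{ and all nonzero }\phi\in\mathbb R_+^J .
$$

The proof is in the appendix.

**Example.** Let $K>16n_{\rm b}^2$ and $\theta=2/\sqrt K$, and give the EDs disjoint sets of inputs. At the $k$th ED, draw the label independently of the input. It equals each of $2n_{\rm b}$ shared labels with probability $\theta$, and otherwise equals a private label $k$. On the equal mixture of the local distributions, the Bayes accuracy is at least $1-4n_{\rm b}/\sqrt K$.

Now take positive features and suppose that $\Delta_N\le\kappa\theta/4$. This holds for large $N$ if $\eta N\to\infty$ and $\kappa$ stays bounded away from zero. By Theorem 3, a private label that is predicted anywhere needs $\pi_c\ge\kappa\theta/4$. The values $\pi_c$ of the private labels sum to at most $\kappa$, so at most $4/\theta$ of them qualify. A shared label is correct with probability $\theta$. Hence, with probability at least $1-\delta$, the accuracy is at most

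$$
\frac{4}{\theta K}+\theta=\frac4{\sqrt K},
$$

whatever the network, the power control, and the ED selection.

### E. Comparisons

*1) Exact majority vote:* Take positive features and $W^{(0)}=0$. Under the exact MV, the row of a label held by fewer than $K/2$ EDs decreases by $\eta$ in every entry and every round. All such labels have equal logits forever. With $R>2s$ equally populated rings, this applies to every label. In contrast, FSK-MV with equal powers makes every label viable. The randomness of the energy detector is an advantage here.

*2) Momentum and local steps:* With positive features and full label sets, Lemma 1 holds for every nonzero nonnegative combination of an ED's gradients. Theorem 1 thus also covers votes on momentum vectors or on accumulated local SGD steps.

*3) Schemes outside the converse:* Absentees [3] and randomized signs [4], [5] invalidate Lemma 1. Our bounds do not apply to them. Nor do they apply to signed features, weight decay, or powers chosen separately for each parameter.

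## IV. Numerical Results

We evaluate our formulas for the experiment in [1]. No network is trained here. The experiment has five rings of ten EDs, with $n_{\rm b}=64$, and ring $i$ holds the digits $i-1,\dots,i+4$. The powers are $P_k=\big(1+99(k-1)/49\big)^{-\alpha_{\rm eff}/2}$. We use the full label sets in (4).

For $\alpha_{\rm eff}=2$, the rings supply the fractions $0.727$, $0.117$, $0.069$, $0.049$, and $0.038$ of the received power. The set $\{0,\dots,5\}$ gives $\rho_8=\rho_9=0.121\kappa$, while $\pi_8=0.087\kappa$ and $\pi_9=0.038\kappa$. Digits 8 and 9 are therefore lost. After long training, no network with active features exceeds $80\%$ accuracy on a balanced test set. By Theorem 1, $\zeta_j\ge0.72$ for all $j$ already suffices.

This conclusion is asymptotic. At the $500$ rounds used in [1], $\Delta_N$ still exceeds these gaps. We have also not verified the activity of the rectified features used there.

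Equal powers are not the best choice for this layout. They give $\min_c(\pi_c-\rho_c)=\kappa/9$. Silencing the three middle rings and balancing the other two gives $5\kappa/12$, which is optimal. Indeed, if rings 1 and 5 have shares $a$ and $a'$, the values for digits 0 and 9 are at most $a-a'/6$ and $a'-a/6$. Their sum is at most $5\kappa/6$.

Theorem 2 describes the most favorable features. At the other extreme, a model with only biases can be solved completely. Let $H$ be the vector of label counts in a batch from an ED chosen with probability $\omega_k/\kappa$. Put

$$
G(p)=\mathbb E\|p-H/n_{\rm b}\|_1,\qquad T_{c,t}=\mathbb P[H_c\ge t],\quad t\in[n_{\rm b}].
$$

**Proposition 1.** Let $J=1$, $\phi\equiv1$, $W^{(0)}=0$, and $\eta=\sqrt{2\ln C/N}$, with fixed nonzero powers. The time average $\bar p$ of the predicted distributions satisfies

$$
\mathbb E\,G(\bar p)-\min_pG(p)\le\kappa^{-1}\sqrt{2\ln C/N}.
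$$

A minimizer $p^*$ gives label $c$ the mass $1/n_{\rm b}$ for each of its entries among the $n_{\rm b}$ largest numbers $T_{c,t}$. It is unique if there is no tie at the cutoff.

The minimizer of $G$ is the utilitarian rule of budget aggregation [10]. The proof is in the appendix.

We apply the proposition with independent samples that are uniform over the six local digits. Then $T_{c,t}$ is $\pi_c/\kappa$ times the probability that a $\mathrm{Binomial}(64,1/6)$ variable is at least $t$. For $t=9,\dots,12$, these probabilities are $0.761$, $0.640$, $0.507$, and $0.377$.

| Digit | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\pi_c/\kappa$, $\alpha_{\rm eff}=0$ | .2 | .4 | .6 | .8 | 1 | 1 | .8 | .6 | .4 | .2 |
| $64p_c^*$, $\alpha_{\rm eff}=0$ | **0** | 1 | 9 | 11 | 11 | 11 | 11 | 9 | 1 | **0** |
| $\pi_c/\kappa$, $\alpha_{\rm eff}=2$ | .727 | .845 | .913 | .962 | 1 | 1 | .273 | .155 | .087 | .038 |
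| $64p_c^*$, $\alpha_{\rm eff}=2$ | 10 | 10 | 11 | 11 | 11 | 11 | **0** | **0** | **0** | **0** |

In both cases, the digits with zero mass are the ones that [1] reports as poorly learned. Digits 1 and 8 survive only narrowly in the first case. This agreement concerns a simplified model and is not a proof about the convolutional network of [1].

## V. Concluding Remarks

In this study, we showed that the best normalized margin FSK-MV can give to a label, over all positive feature maps, is $\pi_c-\rho_c$ up to vanishing terms. A label below this threshold is not recovered by a larger network, a higher SNR, or longer training. Power control can move the threshold, and the allocation that maximizes the smallest margin solves a linear program. However, there are data on which every adaptive allocation loses almost all labels.

The construction in Theorem 2 depends on the training horizon. Whether a single fixed feature map can learn every viable label over an infinite horizon remains open.

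## Appendix: Proofs

### A. Proof of Theorem 1

Fix $c$, $j$, and a nonempty set $S$ with $c\notin S$. Consider a batch with label set $A$, and let $E$ be the event that feature $j$ is positive somewhere on it. We claim that

$$
u_{c,j}-\frac1{|S|}\sum_{c'\in S}u_{c',j}\le\mathbb I[c\in A]-\frac{\mathbb I[E]\,\mathbb I[A\subseteq S]}{|S|}.\tag{5}
$$

If $E$ fails, the left side is zero by Lemma 1. If $E$ holds, Lemma 1 gives $u_{c,j}\le\mathbb I[c\in A]$. When also $A\subseteq S$, we have $A\ne[C]$, so one of the terms in the sum equals $1$. This proves (5).

Take expectations given $\mathcal F_n$, apply Assumption 1, and sum with the weights $\omega_k^{(n)}/N$. This gives

$$
U_{c,j}-\frac1{|S|}\sum_{c'\in S}U_{c',j}\le\pi_c-\zeta_j\frac{\mu(S)}{|S|}.\tag{6}
$$

The largest competing logit is at least the average logit over $S$. Hence, on the event (2), for every nonzero $\phi\ge0$,

$$
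M_c(\phi)\le\sum_j\frac{\phi_j}{\|\phi\|_1}\Big(U_{c,j}-\frac1{|S|}\sum_{c'\in S}U_{c',j}\Big)+\Delta_N.\tag{7}
$$

Insert (6). The event (2) does not depend on $c$, $S$, or $\phi$, so we may choose the set $S$ that attains $\rho_c$. ∎

### B. Proof of Theorem 2

We design the features so that every batch raises exactly one label in each column. We also spread these raises as evenly as possible over the competitors of the column's own label.

*Step 1: Balancing.* For an ordering $o$ of the labels, let $o(c)\in\{0,\dots,C-1\}$ be the position of $c$. Define

$$
L_o(c)=\sum_k\omega_k\,\mathbb P[c\text{ is the first element of }A_k\text{ in }o].
$$

Fix a label $y$, and consider the orderings that start with $y$. Each of them has $L_o(y)=\pi_y$. We claim that there is a distribution $\gamma_y$ on these orderings with

$$
\sum_o\gamma_y(o)L_o(c)\le\rho_y\qquad\text{for all }c\ne y.\tag{8}
$$

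We use the level-set argument for densest subgraphs [11]. Let $\xi$ be any probability vector on $[C]\setminus\{y\}$. Let $o$ list these labels after $y$ in nondecreasing order of $\xi_c$, and put $S_t=\{c\ne y:\xi_c>t\}$. Then

$$
\sum_{c\ne y}\xi_cL_o(c)
=\sum_k\omega_k\,\mathbb E\Big[\mathbb I[y\notin A_k]\min_{c\in A_k}\xi_c\Big]
=\int_0^\infty\mu(S_t)\,dt
\le\rho_y\int_0^\infty|S_t|\,dt=\rho_y .
$$

The minimax theorem now gives (8). The vectors $(L_o(c))_{c\ne y}$ all have coordinate sum $\kappa-\pi_y$, so they lie in an affine space of dimension $C-2$. By Carathéodory's theorem, we may take $\gamma_y$ to be supported on at most $C-1$ orderings.

*Step 2: Features.* Introduce one feature $j=(y,o)$ for each label $y$ and each $o$ in the support of $\gamma_y$. For a sample with label $a$, set

$$
\phi^{(a)}_{(y,o)}=\tau\,\gamma_y(o)\,\epsilon^{\,o(a)} .
$$

The features with $y=a$ sum to $\tau$. For each other $y$, they sum to at most $\tau\epsilon$. Thus the vectors are positive and linearly separable, and $\tau\le\|\phi^{(a)}\|_1\le\tau(1+C\epsilon)\le2\tau$.

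*Step 3: Votes.* Throughout training, $|W_{c,j}|\le\eta N$. Every logit therefore has magnitude at most $2\eta N\tau$, and every predicted probability is at least $p_{\min}=e^{-4\eta N\tau}/C>n_{\rm b}\epsilon$.

Fix $j=(y,o)$ and a batch, and let $a$ be the first label of the batch in $o$. Any other label $c$ in the batch has $\phi^{(c)}_j\le\epsilon\phi^{(a)}_j$. Keeping only one sample with label $a$ in the positive part of (1), we obtain

$$
n_{\rm b}\,g_{c,j}\ge\phi^{(a)}_j\,(p_{\min}-n_{\rm b}\epsilon)>0\qquad\text{for every }c\ne a .
$$

The column sums to zero, so $g_{a,j}<0$. Hence $u_{c,j}=\mathbb I[c=a]$ for every possible value of the weights, and $U_{c,(y,o)}=L_o(c)$. Votes that do not depend on the weights also appear in the analysis of batch size one in [12].

*Step 4: Margins.* Fix $c\ne y$, and put $d_j=(W^{(N)}_{y,j}-W^{(N)}_{c,j})/(2\eta N)\in[-1,1]$. On the event (2), inequality (8) gives

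$$
\sum_o\gamma_y(o)\,d_{(y,o)}\ge\pi_y-\rho_y-\Delta_N .
$$

At $\phi^{(y)}$, the normalized difference between the logits of $y$ and $c$ is a convex combination of the $d_j$. It gives weight at most $C\epsilon$ to the features that are not of the form $(y,o)$. The remaining weight is distributed in proportion to $\gamma_y$. The combination therefore differs from the displayed sum by at most $2C\epsilon$. Minimizing over $c\ne y$ completes the proof. ∎

### C. Proof of Theorem 3

Fix a feature $j$, and condition on $\mathcal F_n$ and on the inputs of one batch. This fixes the features and the predictions. Choose an index $\ell^*$ that maximizes $\phi_j(x_\ell)$. The maximum $\phi^*$ is almost surely positive, because the features are active. Define

$$
\Gamma=\Big\{c':\ \sum_\ell\phi_j(x_\ell)\,p_{c'}(x_\ell)\ge\phi^*\Big\}.
$$

Summed over all $c'$, the left side of this inequality equals $\sum_\ell\phi_j(x_\ell)\le n_{\rm b}\phi^*$. Hence $|\Gamma|\le n_{\rm b}\le|S|/2$.

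For each $c'\in S\setminus\Gamma$, the event $y_{\ell^*}=c'$ has conditional probability at least $\theta$. On this event, (1) gives $g_{c',j}<0$. Therefore

$$
\mathbb E\Big[\frac1{|S|}\sum_{c'\in S}u_{c',j}\ \Big|\ \mathcal F_n\Big]\ge\frac\theta2 .
$$

Summing with the weights $\omega_k^{(n)}/N$ gives $|S|^{-1}\sum_{c'\in S}U_{c',j}\ge\kappa\theta/2$. Lemma 1 gives $U_{c,j}\le\pi_c$. Insert both bounds into (7). ∎

### D. Proof of Proposition 1

The predictions $p^{(n)}$ are the exponential-weights iterates for the loss vectors $v^{(n)}\in[-1,1]^C$. After rescaling, the regret bound [13, Theorem 2.2] states that, for every probability vector $p$,

$$
\sum_{n=0}^{N-1}\langle v^{(n)},p^{(n)}-p\rangle\le\frac{\ln C}{\eta}+\frac{\eta N}{2}=\sqrt{2N\ln C}.
$$

The local gradient is $p^{(n)}$ minus the label histogram of the batch. By (3), $\mathbb E[v^{(n)}\mid\mathcal F_n]$ is thus $\kappa$ times a subgradient of the convex function $G$ at $p^{(n)}$. Taking expectations and applying Jensen's inequality proves the rate.

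For the minimizer, put $f_{c,t}=\min\{1,\max\{0,n_{\rm b}p_c-t+1\}\}$. Then

$$
G(p)=2-2\sum_c\mathbb E\min\{p_c,H_c/n_{\rm b}\}=2-\frac2{n_{\rm b}}\sum_{c,t}T_{c,t}f_{c,t}.
$$

The numbers $f_{c,t}$ lie in $[0,1]$ and sum to $n_{\rm b}$. The last sum is therefore largest when $f$ selects the $n_{\rm b}$ largest values $T_{c,t}$. This selection comes from a probability vector, since $T_{c,t}$ is nonincreasing in $t$. It is the only maximizer when there is no tie at the cutoff. ∎
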